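# Divergence or Fast Convergence: A Smoothed Analysis of Canonical Polyadic Decomposition at Nearly Linear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly alternating least squares (ALS) can reach a true local minimum of the rank-$R$ canonical polyadic decomposition (CPD) objective. The input is an arbitrary third-order tensor of norm at most one, with Gaussian noise of standard deviation $\sigma$ added to its entries. Its dimensions must be at least $200R^{1+\alpha}$ for a fixed $\alpha>0$. We introduce CPD-WALK, which runs a safeguarded proximal ALS on perturbed copies of the input that approach it along a random walk. For any threshold $W$, with high probability, either the factors it returns have norm above $W$, or ALS converges from them to a well-conditioned local minimizer that is no worse than the initialization. In the second case accuracy $\varepsilon$ costs $\log(1/\varepsilon)$ times a polynomial in the size of the tensor, $1/\sigma$ and $W$. The first case disappears if we add a Tikhonov penalty whose weight the algorithm may halve up to $R$ times, at the price of a factor $2^{O(R)}$ in the running time. The main difficulty is that noise in the tensor does not act on changes of the factors that preserve the fitted tensor. We overcome it by proving that the computed factor matrices are polynomially well conditioned.

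## 1. Introduction

A rank-$R$ CPD approximates a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ by a sum of $R$ outer products. The factor matrices $\theta=(\mathbf A,\mathbf B,\mathbf C)$ are fitted by minimizing

$$F(\theta)=\|\mathcal X-\mathcal Y(\theta)\|^2,\qquad \mathcal Y(\theta)=\sum_i \mathbf a_i\circ\mathbf b_i\circ\mathbf c_i. \tag{1}$$

Global minimization is NP-hard (Hillar & Lim, 2013). The practical goal is therefore to improve a starting point until it is a local minimizer, usually by ALS.

Aggour, Gittens & Yener (2020) ask for versions of ALS that are both fast and convergent. Assuming bounded iterates and sufficient decrease, they show that sketched proximal ALS finds a point with gradient at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. They also argue that the error introduced by sketching has to shrink during the run, and they test this on noisy and on ill-conditioned tensors.

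A small gradient does not show that the computation is nearly over. ALS is known for *swamps*, long stretches of slow progress that can lie far from any minimizer. Linear convergence is known near a nondegenerate minimizer (Uschmajew, 2012), but that theory bounds neither the time to get there nor the rate on arrival. We bound both, for a modified ALS on noisy tensors whose dimensions are at least $200R^{1+\alpha}$. Nothing is assumed about the structure of the tensor beneath the noise. Our contributions are as follows.

1. For the objective (1), Theorem 1 shows that large factors are the only obstruction. With high probability CPD-WALK either returns factors above a chosen norm bound, or returns a point from which ALS converges linearly to a local minimizer. The cost of the walk and the inverse of the rate are polynomial, including in $R$.

2. With a Tikhonov penalty that is halved whenever a term is dropped, Theorem 2 gives convergence with no boundedness alternative. Its cost has an extra factor $2^{O(R)}$, so it is polynomial for $R$ logarithmic in the size of the tensor.

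3. The minimizers found have factor matrices with inverse-polynomial smallest singular values. This property is usually a hypothesis in the analysis of CPD algorithms. Proving it is our main technical step.

The algorithm and theorems are in § 2, and § 3 gives the lemmas behind them. Earlier work is discussed in § 4 and limitations in § 5. Complete proofs are in the supplementary material.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $N=n_1n_2n_3$ and $n=\min_\nu n_\nu$. The mode-$\nu$ unfolding of $\mathcal X$ is $\mathbf X_{(\nu)}$. A decomposition $\theta$ may have any number $r\le R$ of terms. Its Khatri–Rao products are $\mathbf Z_1=\mathbf C\odot\mathbf B$, $\mathbf Z_2=\mathbf C\odot\mathbf A$ and $\mathbf Z_3=\mathbf B\odot\mathbf A$, so that $\mathbf Y_{(1)}=\mathbf A\mathbf Z_1^T$. We put $\sigma_{\min}(\mathbf M)=\min_{\|y\|=1}\|\mathbf My\|$, which is $\infty$ if $\mathbf M$ has no columns.

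A *rescaling* multiplies $\mathbf a_i,\mathbf b_i,\mathbf c_i$ by scalars with product one. We call $\theta$ *balanced* if $\|\mathbf a_i\|=\|\mathbf b_i\|=\|\mathbf c_i\|$ for all $i$. Balancing preserves every term and does not increase $\|\theta\|$. The Jacobian of $\mathcal Y$ is $\mathbf J(\theta)$. It vanishes on the space $\mathcal G(\theta)$ of infinitesimal rescalings, whose elements have columns $(p_i\mathbf a_i,p_i'\mathbf b_i,p_i''\mathbf c_i)$ with $p_i+p_i'+p_i''=0$. Costs are counted in real arithmetic.

## 2. Proximally Regularized CPD-ALS Along a Random Walk

Fix $\tau\in[0,1]$. For a decomposition with $r$ terms, define

$$\Phi(\theta;\mathcal X)=\|\mathcal X-\mathcal Y(\theta)\|^2+\tau_r(1+\|\theta\|^2),\qquad \tau_r=2^{r-R}\tau. \tag{2}$$

For $\tau=0$ this is (1). A *sweep* of proximal ALS with parameter $\lambda>0$ performs

$$\mathbf A\leftarrow\operatorname{argmin}_{\mathbf A'}\ \Phi(\mathbf A',\mathbf B,\mathbf C;\mathcal X)+\lambda\|\mathbf A'-\mathbf A\|^2, \tag{3}$$

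followed by the corresponding updates of $\mathbf B$ and $\mathbf C$.

CPD-WALK applies sweeps to a sequence of approximations of $\mathcal X$. Like a sketching error under a rising sketching rate, the approximation error shrinks to zero. Here that error is a Gaussian random walk read backwards, so consecutive approximations are very close.

There are two safeguards. First, the algorithm returns to an earlier iterate if that fits the current data better. Second, it tries to remove redundant terms. The operation $\mathrm{Drop}_{i,\nu}$ deletes term $i$ and then minimizes $\Phi$ over the $\nu$th factor matrix, taking the minimum-norm solution. If $\tau=0$, it then appends the rank-one term that cancels the residual entry of largest magnitude, so that there are again $R$ terms.

**Algorithm 1** CPD-WALK

```
Inputs: X, rank R, weights λ and τ, integers K and T, step size η
t ← uniform on {0,…,T−1};  X_t ← X
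for u ← t−1,…,0 do
    X_u ← X_{u+1} − η ξ_u            ▷ ξ_u has i.i.d. N(0,1) entries
end for
θ_0 ← Init(X_0)
for u ← 0,…,t−1 do
    form and balance the following candidates, using the data X_{u+1}:
        the result of K sweeps started at θ_u
        Drop_{i,ν}(θ_u) for every term i and mode ν
        the earlier iterates θ_0,…,θ_u
    θ_{u+1} ← the first candidate that minimizes Φ(· ; X_{u+1})
end for
Output: θ_t
```

The routine Init is arbitrary and may be randomized, but its only input is $\mathcal X_0$. It must return a balanced decomposition with $R$ terms and norm at most a given bound $W$. Since $\mathcal X_0$ will be very close to $\mathcal X$, it can be an existing CPD method. After Algorithm 1 comes the *final phase*, in which we run sweeps on $\mathcal X$ from $\theta^{(0)}=\theta_t$ and obtain $\theta^{(1)},\theta^{(2)},\dots$

### 2.1. Convergence of CPD-WALK

**Assumption 1 (Noise)** *$\mathcal X=\bar{\mathcal X}+\sigma\Xi$, where $\|\bar{\mathcal X}\|\le1$, $\sigma\in(0,1]$, and $\Xi$ has independent standard Gaussian entries.*

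**Assumption 2 (Rank)** *$n\ge200R^{1+\alpha}$ for some $\alpha\in(0,1]$.*

Fix a failure probability $\delta\in(0,1)$. We collect the parameters in one integer

$$P\ge\max\{N,\ 1/\sigma,\ \lambda,\ 1/\lambda,\ W,\ C/(\alpha\delta)\},$$

where $C$ is a large absolute constant. Below, $C_\alpha$ depends only on $\alpha$. The inputs $K$, $T$ and $1/\eta$ are powers of $P$, each at most $P^{C_\alpha}$, which are specified in § F. Algorithm 1 therefore takes time polynomial in $P$.

**Theorem 1 (Divergence or linear convergence)** *Let $\tau=0$, and let Assumptions 1 and 2 hold. The output satisfies $F(\theta_t)\le F(\theta_0)$. With probability at least $1-\delta$ over the noise and the algorithm, either $\|\theta_t\|>W$, or the final phase converges to a point $\theta^*$ with the following properties.*

1. *It is a local minimizer of $F$, isolated up to rescaling, and $F(\theta^*)\le F(\theta_0)$.*
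2. *Its three factor matrices have $\sigma_{\min}\ge P^{-C_\alpha}$.*
3. *For every $k\ge0$,*
$$\|\theta^{(k)}-\theta^*\|+\|\nabla\Phi(\theta^{(k)};\mathcal X)\|\le(1-P^{-C_\alpha})^k. \tag{4}$$

The first alternative plays the role of the bounded-iterates assumption of Aggour et al. (2020). It concerns only the output and can be checked. It cannot occur if every balanced $\theta$ with $F(\theta)\le F(\theta_0)$ has norm at most $W$. Some such alternative is to be expected, because best low-rank approximations can fail to exist on sets of positive volume (de Silva & Lim, 2008). A penalty removes it.

**Theorem 2 (Tikhonov regularization)** *Let $\tau>0$, let Assumptions 1 and 2 hold, and require also that $P\ge2^R/\tau$. With probability at least $1-\delta$, the final phase converges to a decomposition $\theta^*$ with some number $r\le R$ of terms, and properties 2 and 3 of Theorem 1 hold. Padded with zero columns, $\theta^*$ is a local minimizer, with positive definite Hessian, of $F(\theta)+\tau_r\|\theta\|^2$ over decompositions with $R$ terms. Moreover,*

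$$F(\theta^*)\le F(\theta_0)+\tau(1+\|\theta_0\|^2).$$

The last inequality matters because the zero decomposition is always a local minimizer when $\tau>0$.

The final phase need not use exact solves. Both theorems hold for any cyclic sequence of factor updates in which the update of mode $\nu$ satisfies

$$\Phi(\text{new})\le\Phi(\text{old})-\frac{\|\nabla_\nu\Phi(\text{old})\|^2}{8P(1+\|\mathbf Z_\nu\|_2^2)}. \tag{5}$$

This has the form of the sufficient decrease condition of Aggour et al. (2020). Sketched updates that satisfy it thus converge linearly after a successful walk, where their Theorem 2 gives a sublinear rate.

## 3. Conditioning of the Factors at the End of the Walk

From now on $c$ denotes an absolute constant that may change from line to line. It never depends on $K$, $\eta$, or the constants $C_1,C_2,C_3$ below. We set $T\eta^2=P^{-6}$.

We analyze the *forward model*. In it, $\mathcal X_0$ has the law of $\mathcal X$, and $\mathcal X_{u+1}=\mathcal X_u+\eta\xi_u$ with $\xi_u$ independent of the past. The loop runs for all $T$ steps and is observed at an independent uniform time $t\in\{0,\dots,T-1\}$. We check in § F that this changes probabilities by at most $1/P$. The *gain* of step $u$ is

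$$g_u=\Phi(\theta_u;\mathcal X_{u+1})-\Phi(\theta_{u+1};\mathcal X_{u+1})\ge0.$$

The expected total gain is bounded, so a typical step gains very little.

**Lemma 1 (A typical step)** *Let $\eta\le P^{-C}$. Then $\mathbb Eg_t\le P^c\eta^2$. With probability $1-O(1/P)$, either $\tau=0$ and $\|\theta_t\|>W$, or*

$$\|\theta_t\|\le P^c,\qquad \|\nabla\Phi(\theta_t;\mathcal X_t)\|\le P^c\eta,\qquad \min_\nu\sigma_{\min}(\mathbf Z_\nu(\theta_t))\ge P^{-c}. \tag{6}$$

A step of the walk changes the gradient by $-2\eta\mathbf J^T\xi$. If the objective were nearly flat in a direction that this force acts on, the sweeps would gain much more than Lemma 1 allows. For $R=1$, or whenever $\mathbf J$ is known to be well conditioned on $\mathcal G^\perp$, this observation leads quickly to a bound on the Hessian.

For $R\ge2$ it does not suffice. Consider $\mathbf e_1\circ\mathbf e_1\circ\mathbf e_1+\mathbf e_1\circ\mathbf e_2\circ\mathbf e_2$. Its factors are bounded and all three Khatri–Rao products have orthonormal columns. Yet rotating $\mathbf B$ and $\mathbf C$ together leaves the tensor unchanged, so the noise exerts no force in that direction. We must show that the algorithm avoids such points, although it chooses its iterates after seeing the noise.

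### 3.1. Restoring Independence, One Scale at a Time

The option of returning to an earlier iterate limits how far the fitted tensor can move.

**Lemma 2 (Stability)** *Let $m$ divide $T$, and put $s=\eta\sqrt m$ and $b=m\lfloor t/m\rfloor$. With probability $1-O(1/P)$,*

$$\|\mathcal Y(\theta_t)-\mathcal Y(\theta_b)\|\le P^cs.$$

The algorithm's remaining freedom is essentially a choice among the decompositions of a known tensor. To measure that freedom, call $\theta$ *$(q,L)$-independent* if at most $q$ terms can be deleted so that the three remaining factor matrices have $\sigma_{\min}\ge1/L$. Every decomposition is $(R,L)$-independent.

**Lemma 3 (Restoring independence)** *Let $L\ge P$, $s=L^{-C_1}$ and $s'\in[s/L,s]$, where $C_1$ is a large absolute constant. Let Assumption 2 hold. Fix an integer $q\ge0$, a tensor $\mathcal X^\circ$ of norm at most $L$, and a tensor $\mathcal Y^\circ$ of rank at most $R$. Call a balanced $\theta$ admissible if it is $(q,L)$-independent and*

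$$\|\theta\|\le L,\qquad \min_\nu\sigma_{\min}(\mathbf Z_\nu)\ge1/L,\qquad \|\mathcal Y(\theta)-\mathcal Y^\circ\|\le Ls.$$

*With probability at least $1-4/L$ over a standard Gaussian $\xi$, every admissible $\theta$ with $\|\nabla\Phi(\theta;\mathcal X^\circ+s'\xi)\|\le s^2$ is $(q',s^{-3})$-independent, where*

$$q'=\lfloor84(q+1)R/n\rfloor.$$

An admissible decomposition is described by about $qR$ numbers, whereas each further small singular value of a factor imposes about $n$ conditions on the noise. Each application of the lemma therefore divides $q$ by more than $R^\alpha$. After $\lceil1/\alpha\rceil$ applications, at successively finer scales of the same walk, no term needs to be deleted.

### 3.2. From Independence to a Linear Rate

Once the factors are well conditioned, the noise acts on every direction other than rescaling. In the next two lemmas $C_2$ and $C_3$ are large absolute constants, chosen in that order.

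**Lemma 4 (Curvature)** *Let $L\ge P$, $K=L^{C_2}$ and $\eta\le K^{-3}$. Let $\theta$ be balanced and $(0,L)$-independent, with $\|\theta\|,\|\mathcal X\|\le L$. Suppose that with probability at least $3/4$ over a standard Gaussian $\xi$, we have $\|\xi\|\le L$ and $K$ sweeps from $\theta$ decrease $\Phi(\cdot\,;\mathcal X+\eta\xi)$ by at most $L\eta^2$. Then*

$$\|\nabla\Phi(\theta;\mathcal X)\|\le K\eta,\qquad v^T\nabla^2\Phi(\theta;\mathcal X)v\ge\|v\|^2/K\quad\text{for all }v\perp\mathcal G(\theta).$$

**Lemma 5 (Linear convergence)** *In the setting of Lemma 4, let $\eta=K^{-C_3}$, and suppose that $\tau=0$ or $\tau_r\ge1/P$. Cyclic updates from $\theta$ that satisfy (5), including (3), converge to a local minimizer $\theta^*$ with $\|\theta^*-\theta\|\le1/(2K)$. They satisfy (4) with rate $1-K^{-c}$. If $\tau=0$, then $\theta^*$ is isolated up to rescaling. Otherwise its Hessian is positive definite.*

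## 4. Related Work

For general tensors, analyses of proximal ALS establish stationarity of limit points (Li et al., 2013), or convergence of bounded sequences at a rate governed by an unknown Łojasiewicz exponent (Xu & Yin, 2013). Aggour et al. (2020) give an explicit sublinear rate under sketching. General methods for escaping saddle points find approximate second-order points in time polynomial in $1/\varepsilon$ (Jin et al., 2017), but such points need not be near a local minimizer.

The closest results on linear rates are those of Uschmajew (2012), Hu & Li (2018) and Hu & Ye (2023). The first assumes a start near a nondegenerate minimizer, and Lemma 5 is a quantitative statement of the same kind. The other two prove linear convergence for generic tensors, for rank-one and orthogonal approximation respectively, without polynomial bounds on the constants. Explicit rates are known for orthogonal or incoherent low-rank tensors (Sharan & Valiant, 2017; Hu et al., 2025). We know of no earlier bound of the form $\mathrm{poly}\cdot\log(1/\varepsilon)$ for $R\ge2$ without structural assumptions on the signal.

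Smoothed analysis is due to Spielman & Teng (2004). Bhaskara et al. (2014a) apply it to CPD by perturbing the *factors* of a tensor that is very close to low rank. They recover those factors, which is a stronger conclusion in a more restrictive model. Song et al. (2019) give global relative-error guarantees for arbitrary tensors, in time exponential in the rank and in $1/\varepsilon$ when the output rank is prescribed. Cortild & Cartis (2026) study the smoothed complexity of general-purpose methods, such as cubic Newton, under random-matrix perturbations of the objective.

Several of our ingredients have precedents. Following a solution along a path of random inputs underlies work on Smale's 17th problem (Bürgisser & Cucker, 2011). Random linear costs are used to isolate global optima by Beier & Vöcking (2006). Huang & Sellke (2025) use Markov chains of correlated Gaussian inputs to prove hardness results for local optima with a constant stability gap, whereas our gap is only inverse polynomial. Lemma 3 weighs a net against a small-ball probability, as is standard for rectangular random matrices (Rudelson & Vershynin, 2009). Lemma 6 below is an elementary case of robust uniqueness (Bhaskara et al., 2014b).

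## 5. Conclusions & Future Work

For noisy tensors of nearly linear rank, a safeguarded ALS either produces large factors or reaches a well-conditioned local minimizer in polynomial time, with logarithmic dependence on the accuracy.

The result is a complexity bound. Its exponent is large and grows exponentially in $1/\alpha$, the walk uses unsketched solves, and we report no experiments. It makes no claim of global optimality, and none about ALS without the walk. Three questions remain open: whether Theorem 2 holds with a fixed penalty and no factor $2^{O(R)}$, whether ranks above the dimensions can be treated, and whether sampled fibers can replace the Gaussian walk.

---

# Supplementary Material

We use one fact throughout. If $L\ge P$ and $\|\theta\|,\|\mathcal X\|\le3L$, then $\mathcal Y$, $\Phi$ and their derivatives of order at most three are bounded by $L^c$. We abbreviate $\mathcal Y_u=\mathcal Y(\theta_u)$.

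## A. Proof of Lemma 1

**The gain.** Since $\theta_0$ is always a candidate,

$$\Phi(\theta_u;\mathcal X_u)\le\Phi(\theta_0;\mathcal X_u)\le P^c(1+\|\mathcal X_u\|^2). \tag{7}$$

Thus $\|\mathcal Y_u\|\le P^c(1+\|\mathcal X_u\|)$, and all expectations below are finite. The function $\Phi(\theta;\mathcal X)-\|\mathcal X\|^2$ is affine in $\mathcal X$, with gradient $-2\mathcal Y(\theta)$. For $U_u=\Phi(\theta_u;\mathcal X_u)-\|\mathcal X_u\|^2$ this gives

$$U_{u+1}-U_u=-2\eta\langle\xi_u,\mathcal Y_u\rangle-g_u. \tag{8}$$

The inner product has mean zero, so

$$\sum_{u<T}\mathbb Eg_u=\mathbb EU_0-\mathbb EU_T\le\mathbb E\Phi(\theta_0;\mathcal X_0)+\mathbb E\|\mathcal X_T\|^2\le P^c.$$

Dividing by $T=P^{-6}\eta^{-2}$ proves $\mathbb Eg_t\le P^c\eta^2$.

**A good event.** By Markov's inequality, with probability $1-O(1/P)$ we have $g_t\le P^c\eta^2$ and $\|\mathcal X_t\|,\|\xi_t\|\le P$.

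A $k\times k$ matrix with arbitrary mean and independent Gaussian entries of variance $\sigma^2$ satisfies $\Pr(\sigma_{\min}\le x)\le2.35x\sqrt k/\sigma$ (Sankar et al., 2006). Apply this to an $(R+1)\times(R+1)$ submatrix of an unfolding of $\mathcal X_{t+1}$, whose entries have variance at least $\sigma^2$. With probability $1-O(1/P)$, every tensor of rank at most $R$ is then at distance at least $P^{-c}$ from $\mathcal X_{t+1}$.

Assume these events, and assume $\|\theta_t\|\le W$ if $\tau=0$. If $\tau>0$, then (7) and $\tau_r\ge1/P$ give $\|\theta_t\|\le P^c$.

**The gradient.** A sweep that moves the iterate by $d$ decreases $\Phi$ by at least $\lambda\|d\|^2$. The first sweep from $\theta_t$ therefore moves by at most $P^c\eta$. Just after the update of mode $\nu$, optimality in (3) gives $\nabla_\nu\Phi=-2\lambda d_\nu$. Lipschitz continuity of the gradient in $\theta$ and $\mathcal X$ now gives $\|\nabla\Phi(\theta_t;\mathcal X_t)\|\le P^c\eta$.

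**The Khatri–Rao products.** Suppose $\|\mathbf Z_1y\|=\zeta\le1$ for a unit vector $y$. Among indices with $y_i\ne0$, choose $i$ minimizing $\|\mathbf a_i\|/|y_i|$. This ratio is at most $\|\mathbf A\|$. The matrix

$$\mathbf A'=\mathbf A-\mathbf a_iy^T/y_i$$

has zero $i$th column, and each of its columns has at most twice the norm of the corresponding column of $\mathbf A$. Replacing $\mathbf A$ by $\mathbf A'$ moves the fitted tensor by at most $\|\mathbf A\|\zeta$, so the squared error rises by at most $P^c\zeta$. The least squares solve in $\mathrm{Drop}_{i,1}$ gives a value of $\Phi$ at least as good as this choice.

If $\tau>0$, balance implies that the choice $\mathbf A'$ multiplies $\|\theta\|^2$ by at most $(4+1+1)/3=2$. Since $\tau_{r-1}=\tau_r/2$, the penalty falls by at least $\tau_r/2$. If $\tau=0$, the appended term removes at least a $1/N$ fraction of the squared error, and hence at least $P^{-c}$.

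In both cases $g_t\ge P^{-c}-P^c\zeta$. As $g_t\le P^c\eta^2$ and $\eta\le P^{-C}$, this forces $\zeta\ge P^{-c}$. The other modes are symmetric. ∎

## B. Proof of Lemma 2

For a window $b\le u<b+m$, consider the martingale sum

$$M=-2\eta\sum_u\langle\xi_u,\mathcal Y_u-\mathcal Y_b\rangle.$$

Summing (8) gives

$$M-\sum_ug_u=\Phi(\theta_{b+m};\mathcal X_{b+m})-\Phi(\theta_b;\mathcal X_{b+m})\le0,$$

where the inequality holds because $\theta_b$ is a candidate. Since $\mathbb EM=0$, we obtain $\mathbb E|M|=2\mathbb EM_+\le2\sum_u\mathbb Eg_u$. Averaged over the windows, this is at most $P^cs^2$.

Burkholder's weak-type inequality (1973) says that if $S^2$ is the sum of the squared increments of a martingale that starts at zero and ends at $M$, then $\Pr(S>x)\le3\mathbb E|M|/x$. So with probability at least $1-1/P$, the window containing $t$ has $S\le P^cs^2$. Equivalently,

$$\frac1m\sum_u\langle\xi_u,\mathcal Y_u-\mathcal Y_b\rangle^2\le P^cs^2.$$

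As $t$ is uniform in its window, $|\langle\xi_t,\mathcal Y_t-\mathcal Y_b\rangle|\le P^cs$ with probability at least $1-2/P$. Given the past, this absolute value is at least $\|\mathcal Y_t-\mathcal Y_b\|$ with probability greater than $0.3$. Hence $\Pr(\|\mathcal Y_t-\mathcal Y_b\|>P^cs)\le7/P$. ∎

## C. Proof of Lemma 3

We need two properties of decompositions with independent columns.

**Lemma 6** *Let $L\ge P$, and let $\theta$ be $(0,L)$-independent with $\|\theta\|\le L$.*

*(a) For every direction $v$, $\|\mathbf J(\theta)v\|\ge L^{-c}\operatorname{dist}(v,\mathcal G(\theta))$.*

*(b) Suppose $\theta'$ has the same properties and the same number of terms, both are balanced, and $\|\mathcal Y(\theta)-\mathcal Y(\theta')\|\le\Delta$. After permuting the terms of $\theta'$ and rescaling by signs, $\|\theta-\theta'\|\le L^c\Delta$.*

*Proof.* Let $\mathbf a_i^*,\mathbf b_i^*,\mathbf c_i^*$ be the rows of the pseudoinverses of the factors. Their norms are at most $L$.

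(a) Write $v=(\dot{\mathbf A},\dot{\mathbf B},\dot{\mathbf C})$. Contracting $\mathbf Jv$ with $\mathbf b_i^*$ and $\mathbf c_i^*$ gives $\dot{\mathbf a}_i$ plus a multiple of $\mathbf a_i$. The part of $\dot{\mathbf a}_i$ orthogonal to $\mathbf a_i$ therefore has norm at most $L^2\|\mathbf Jv\|$, and likewise in the other modes. So $v$ is within $L^c\|\mathbf Jv\|$ of a direction $v'$ with columns $(p_i\mathbf a_i,p_i'\mathbf b_i,p_i''\mathbf c_i)$. Contracting $\mathbf Jv'$ with all three dual vectors gives $|p_i+p_i'+p_i''|\le L^c\|\mathbf Jv\|$. Thus $v'$ is within $L^c\|\mathbf Jv\|$ of $\mathcal G$.

(b) We may assume that $\Delta$ is below a large fixed negative power of $L$, since otherwise the claim is trivial. Contracting with $\mathbf a_i^*$ gives

$$\|\mathbf b_i\mathbf c_i^T-\mathbf B'\mathbf D\mathbf C'^T\|\le L\Delta,\qquad \mathbf D=\operatorname{diag}(\mathbf A'^T\mathbf a_i^*).$$

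The first matrix has rank one, so the second singular value of $\mathbf D$ is at most $L^3\Delta$. Hence $\mathbf b_i\mathbf c_i^T$ is within $L^c\Delta$ of a multiple of $\mathbf b'_{\pi(i)}\mathbf c_{\pi(i)}'^T$ for some index $\pi(i)$. Since $\|\mathbf b_i\mathbf c_i^T\|\ge L^{-2}$, the corresponding unit vectors agree up to sign and an error $L^c\Delta$. The map $\pi$ is injective because $\sigma_{\min}(\mathbf B)\ge1/L$.

Match the terms and signs. Normalize the columns of the second and third factors, and move the scales into the first. The two resulting Khatri–Rao matrices $\tilde{\mathbf Z}$ differ by at most $L^c\Delta$ and have $\sigma_{\min}\ge L^{-c}$. The first factors equal $\mathbf Y_{(1)}\tilde{\mathbf Z}(\tilde{\mathbf Z}^T\tilde{\mathbf Z})^{-1}$, so they also differ by at most $L^c\Delta$. Finally, balancing is $L^c$-Lipschitz on terms with norms in $[L^{-3},L^3]$. ∎

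We now prove Lemma 3. Note that the admissible set does not depend on $\xi$.

**Step 1: confinement.** Choose $R$-dimensional subspaces $S_\nu\subset\mathbb R^{n_\nu}$ with $\mathcal Y^\circ\in S_1\otimes S_2\otimes S_3$, and let $\Pi_\nu$ be their orthogonal projectors. For admissible $\theta$,

$$\|(\mathbf I-\Pi_1)\mathbf A\|\le L\,\|(\mathbf I-\Pi_1)\mathbf A\mathbf Z_1^T\|\le L^2s,$$

and similarly in the other modes. Thus $\theta$ is within $2L^2s$ of $\Pi\theta=(\Pi_1\mathbf A,\Pi_2\mathbf B,\Pi_3\mathbf C)$.

**Step 2: a small cover.** Assign each admissible $\theta$ to a class, determined by:

- its number of terms;
- a set $Q$ of at most $q$ terms whose deletion witnesses independence;
- the cube of side $s$, in a fixed grid, that contains the at most $3qR$ coordinates of the columns of $\Pi\theta$ indexed by $Q$.

There are at most $(R+1)2^R(3L/s)^{3qR}$ classes. By Step 1, two members of a class have their $Q$-columns within $L^cs$ of each other. The sums of their remaining terms are then within $L^cs$ as well. By Lemma 6(b), the remaining columns agree within $L^cs$, up to at most $R!\,4^R$ choices of order and signs.

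These symmetries preserve admissibility. For large $C_1$, the admissible set is therefore covered by at most

$$s^{-4(q+1)R} \tag{9}$$

balls of radius $L^cs$ with admissible centers.

**Step 3: the noise acts on most directions.** Let $\hat\theta$ be a center. We claim that $\|\mathbf J(\hat\theta)v\|\ge L^{-c}\|v\|$ on a subspace $\mathcal U$ of codimension at most $(3q+2)R$. It suffices to prove this at $\Pi\hat\theta$, where the Jacobian differs by at most $L^cs$.

Split a direction into its *inner* part, with columns in the spaces $S_\nu$, and its three *outer* parts, with columns in the spaces $S_\nu^\perp$. At $\Pi\hat\theta$ the Jacobian maps these four parts into the mutually orthogonal spaces

$$S_1\otimes S_2\otimes S_3,\quad S_1^\perp\otimes S_2\otimes S_3,\quad S_1\otimes S_2^\perp\otimes S_3,\quad S_1\otimes S_2\otimes S_3^\perp.$$

On each outer part it is bounded below by $\sigma_{\min}(\mathbf Z_\nu(\Pi\hat\theta))\ge1/(2L)$. By Lemma 6(a), it is bounded below by $L^{-c}$ on inner directions that vanish on $Q$ and are orthogonal to the rescalings of the other terms. These are at most $3qR+2R$ linear conditions, which proves the claim.

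**Step 4: small singular values are unlikely.** Put $j=\lceil28(q+1)R/n\rceil$. Assume $\|\xi\|\le L$, which fails with probability at most $N/L^2\le1/L$. Suppose that an admissible $\theta$ in the ball around $\hat\theta$ has gradient at most $s^2$, and that its factor $\mathbf A$ has $j$ singular values at most $s^2$.

The $r\times j$ matrices with orthonormal columns have an $s^2$-net of size at most $(3\sqrt j/s^2)^{jR}\le s^{-3jR}$. For some $\mathbf V$ in this net, $\|\mathbf A\mathbf V\|\le L^cs^2$. So $\theta$ is within $L^cs^2$ of the linear space

$$\mathcal L_{\mathbf V}=\{(\mathbf A,\mathbf B,\mathbf C):\mathbf A\mathbf V=0\},$$

whose codimension is $jn_1\ge jn$. Taylor expansion at $(\hat\theta,\mathcal X^\circ)$ gives

$$\nabla\Phi(\theta;\mathcal X^\circ+s'\xi)=\nabla\Phi(\hat\theta;\mathcal X^\circ)+\nabla^2\Phi(\hat\theta;\mathcal X^\circ)(\theta-\hat\theta)-2s'\mathbf J(\hat\theta)^T\xi+O(L^cs^2).$$

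The image of $\mathcal L_{\mathbf V}$ under the Hessian has codimension at least $jn$, whether or not the Hessian is invertible. Dividing by $2s'$, we find that $\mathbf J(\hat\theta)^T\xi$ lies within $L^cs$ of an affine space of codimension at least $jn$. This space is determined by $\hat\theta$ and $\mathbf V$.

Its normal space meets $\mathcal U$ in dimension at least $D=jn-(3q+2)R$. By Step 3, the projection of $\mathbf J(\hat\theta)^T\xi$ onto a $D$-dimensional subspace of this intersection is Gaussian with covariance at least $L^{-c}\mathbf I$. The probability that it falls in a given ball of radius $L^cs$ is at most $(L^cs)^D\le s^{D/2}$.

Take a union bound over the centers (9) and the net. The resulting probability is at most $s$ raised to the power

$$\frac D2-4(q+1)R-3jR\ \ge\ \frac{jn}4-6(q+1)R\ \ge\ 1,$$

where we used $n\ge12R$ and the definition of $j$. The same argument applies to $\mathbf B$ and $\mathbf C$. Outside an event of probability $1/L+3s\le4/L$, each factor therefore has at most $j-1$ singular values that are at most $s^2$.

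**Step 5: deleting columns.** A matrix with $r$ columns and $k$th singular value $\sigma_k$ has a submatrix of $k$ columns with $\sigma_{\min}\ge\sigma_k/r$ (a consequence of Hong & Pan, 1992). We can thus delete at most $j-1$ columns of each factor and leave $\sigma_{\min}\ge s^2/R\ge s^3$. Deleting further columns cannot decrease $\sigma_{\min}$. The union of the three deleted sets has size at most $3(j-1)\le q'$. ∎

## D. Proof of Lemma 4

Write $\mathbf H=\nabla^2\Phi(\theta;\mathcal X)$, $\mathbf J=\mathbf J(\theta)$ and $\mathcal V=\mathcal G(\theta)^\perp$. Let $\mathbf H_{\mathcal V}$ be the compression of $\mathbf H$ to $\mathcal V$. Call $\xi$ *good* if it satisfies the two conditions in the hypothesis.

**Linearizing the sweeps.** For good $\xi$, let $\theta+x_k$ be the iterate after $k$ sweeps. Then

$$\sum_{k<K}\|x_{k+1}-x_k\|^2\le L\eta^2/\lambda\le L^2\eta^2,\qquad \|x_k\|\le L\eta\sqrt K.$$

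Let $\mathbf M$ be $2\lambda\mathbf I$ plus the block lower triangular part of $\mathbf H$, including its three diagonal blocks. Those blocks are positive semidefinite, so

$$d^T\mathbf Md\ge\tfrac12d^T\mathbf Hd\quad\text{for all }d. \tag{10}$$

Expanding the optimality conditions of the three updates (3) at $(\theta,\mathcal X)$ gives

$$\mathbf M(x_{k+1}-x_k)+\mathbf Hx_k+\nabla\Phi(\theta;\mathcal X)-2\eta\mathbf J^T\xi=O(L^cK\eta^2). \tag{11}$$

Taking $k=0$ shows that $\|\nabla\Phi(\theta;\mathcal X)\|\le L^c\eta\le K\eta$.

**Rescaling directions.** An element of $\mathcal G$ has the form $\mathbf D\theta$, where $\mathbf D$ is diagonal and $\|\mathbf D\|_2\le L\|\mathbf D\theta\|$. The identity $\langle\nabla F(\theta'),\mathbf D\theta'\rangle=0$ holds for all $\theta'$. Differentiating it and adding the penalty gives $\mathbf H\mathbf D\theta=4\tau_r\mathbf D\theta-\mathbf D\nabla\Phi$. Hence

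$$\|\mathbf H-\tilde{\mathbf H}\|_2\le L^c\eta,\qquad \tilde{\mathbf H}=\mathbf H_{\mathcal V}\oplus4\tau_r\mathbf I_{\mathcal G}. \tag{12}$$

**Comparing two runs.** Let $v$ be a unit eigenvector of $\mathbf H_{\mathcal V}$, with eigenvalue $\mu$. By Lemma 6(a) there is a unit tensor $a$ with $2\mathbf J^Ta=\beta v$ and $\beta\ge L^{-c}$. The laws of $\xi$ and $\xi+a$ have total variation distance less than $0.4$. Since good tensors have probability at least $3/4$, there is a $\xi$ for which both $\xi$ and $\xi+a$ are good.

Let $\eta y_k$ be the iterate for $\xi+a$ minus the iterate for $\xi$, and put $d_k=y_{k+1}-y_k$. Then $y_0=0$, $\sum_k\|d_k\|^2\le4L^2$ and $\|y_k\|\le2L\sqrt K$. By (11) and (12),

$$\mathbf Md_k+\tilde{\mathbf H}y_k-\beta v=O(L^cK\eta). \tag{13}$$

Define $f(y)=\frac12y^T\tilde{\mathbf H}y-\beta v^Ty$. Equations (10), (12) and (13) give $f(y_{k+1})-f(y_k)\le L^cK\eta$. As $\eta\le K^{-3}$, it follows that $f(y_k)\le L^c/K$ for all $k\le K$.

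Choose $k$ with $\|d_k\|\le2L/\sqrt K$. By (13), the vector $e=\tilde{\mathbf H}y_k-\beta v$ has norm at most $L^c/\sqrt K$, which is at most $\beta/2$ for large $C_2$.

**No small eigenvalues.** Since $v^Te=\mu\,v^Ty_k-\beta$, we have $|\mu|\,\|y_k\|\ge\beta/2$. Thus $|\mu|\ge L^{-c}/\sqrt K$. This holds for every eigenvalue, so $\|\mathbf H_{\mathcal V}^{-1}\|_2\le L^c\sqrt K$.

**No negative eigenvalues.** Let $e_{\mathcal V}$ be the projection of $e$ onto $\mathcal V$. Discarding the nonnegative contribution of $\mathcal G$ and completing the square gives

$$f(y_k)\ge\tfrac12e_{\mathcal V}^T\mathbf H_{\mathcal V}^{-1}e_{\mathcal V}-\frac{\beta^2}{2\mu}\ge-\frac{L^c}{\sqrt K}-\frac{\beta^2}{2\mu}.$$

If $\mu<0$, then $-\beta^2/(2\mu)\ge L^{-c}$, because $|\mu|\le L^c$. For large $C_2$ this contradicts $f(y_k)\le L^c/K$. Hence $\mu\ge L^{-c}/\sqrt K\ge1/K$. ∎

## E. Proof of Lemma 5

**A local gradient inequality.** We first find a radius $\rho=K^{-c}\le1/(2K)$ and a number $\Phi^*$ such that

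$$0\le\Phi(\theta')-\Phi^*\le K^c\|\nabla\Phi(\theta')\|^2\quad\text{whenever }\|\theta'-\theta\|\le\rho. \tag{14}$$

If $\tau>0$, Lemma 4 and (12) show that $\Phi$ is $1/(2K)$-strongly convex on such a ball. The gradient at its center is at most $K\eta$. For large $C_3$ the ball thus contains an interior minimizer, and (14) follows.

If $\tau=0$, the same argument applies to a ball in the slice $\theta+\mathcal V$. For $\theta'$ near $\theta$ and each term $i$, put

$$p_1=\frac{\langle\mathbf a_i',\mathbf a_i\rangle}{\|\mathbf a_i\|^2},\qquad p_2=\frac{\langle\mathbf b_i',\mathbf b_i\rangle}{\|\mathbf b_i\|^2},\qquad p_3=\frac{\langle\mathbf c_i',\mathbf c_i\rangle}{\|\mathbf c_i\|^2}.$$

Multiply the mode-$\nu$ column of that term by $(p_1p_2p_3)^{1/3}/p_\nu$. Since $\theta$ is balanced, this rescaling moves $\theta'$ into the slice, to a point within $K^c\|\theta'-\theta\|$ of $\theta$. It preserves $\Phi$ and changes the norm of the gradient by at most a factor two. After shrinking $\rho$ by a factor $K^c$ we obtain (14). All points of the ball with value $\Phi^*$ are rescalings of the unique minimizer in the slice.

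Conversely, at points within $\rho/2$ of $\theta$,

$$\|\nabla\Phi\|^2\le K^c(\Phi-\Phi^*). \tag{15}$$

Indeed, a gradient step with a suitable step size $K^{-c}$ stays in the ball and decreases $\Phi$ by at least $K^{-c}\|\nabla\Phi\|^2$.

**Convergence.** The subproblem (3) has Hessian at most $2(\|\mathbf Z_\nu\|_2^2+\tau_r+\lambda)\mathbf I$. Comparing its minimizer with a gradient step shows that it satisfies (5).

Now take any updates satisfying (5), and let $\Delta_k=\Phi(\theta^{(k)})-\Phi^*$. In the ball every factor has $\sigma_{\min}\ge1/(2K)$, so $\Phi$ is a $K^{-c}$-strongly convex quadratic in each factor separately. An update that does not increase $\Phi$ therefore has length at most $K^c\|\nabla_\nu\Phi\|$. While the iterates remain within $\rho/2$ of $\theta$, this has two consequences.

- By (15), each update in sweep $k$ has length at most $K^c\sqrt{\Delta_k}$.
- By Lipschitz continuity, $\|\nabla\Phi(\theta^{(k)})\|^2$ is at most $K^c$ times the sum of the three squared partial gradients that appear in (5) during the sweep. With (14), this gives $\Delta_{k+1}\le(1-K^{-c})\Delta_k$.

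By (14), $\Delta_0\le K^c\eta^2$. The total length of the updates, up to and including a first exit from the smaller ball, would thus be at most $K^c\eta$. This is less than $\rho/2$ for large $C_3$, so no exit occurs.

The iterates converge to an interior point $\theta^*$ with value $\Phi^*$, which is a local minimizer of the stated kind. Summing the remaining step lengths and using (15) gives (4) with rate $1-K^{-c}$. ∎

## F. Proofs of Theorems 1 and 2

**Parameters.** Take $C_1,C_2,C_3$ to be integers. Let $L_0$ be a fixed power of $P$ that is at least $P$ times each bound $P^c$ in Lemmas 1 and 2. With $h=\lceil1/\alpha\rceil$, set

$$s_\ell=L_\ell^{-C_1},\qquad L_{\ell+1}=s_\ell^{-3}\qquad(0\le\ell<h),$$

$$K=L_h^{C_2},\qquad \eta=K^{-C_3},\qquad T=P^{-6}\eta^{-2}.$$

The bounds in Lemmas 1 and 2 do not depend on $K$ or $\eta$, so these choices are not circular. All the numbers are powers of $P$ with exponents depending only on $\alpha$. In particular, $m_\ell=s_\ell^2/\eta^2$ is an integer that divides $T$.

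**Reduction to the forward model.** Condition on $t$ and $\xi_0,\dots,\xi_{t-1}$. In both Algorithm 1 and the forward model, $\mathcal X_0$ is Gaussian with covariance $\sigma^2\mathbf I$. The two means differ by $\eta\sum_{u<t}\xi_u$. The laws of $(t,\mathcal X_0,\dots,\mathcal X_t)$ therefore have total variation distance at most

$$\frac{\eta\sqrt{TN}}{2\sigma}\le\frac1P.$$

The iterates are computed from this sequence by the same rule in both models. It is thus enough to prove the conclusions for $(\theta_t,\mathcal X_t)$ in the forward model.

**Independence.** We discard $O(h)$ events, each of probability $O(1/P)$. First discard the exceptional event of Lemma 1. Unless $\tau=0$ and $\|\theta_t\|>W$, the bounds (6) then hold.

For each $\ell<h$, let $b_\ell=m_\ell\lfloor t/m_\ell\rfloor$. By Lemma 2 and Markov's inequality, we may assume that

$$\|\mathcal Y_t-\mathcal Y_{b_\ell}\|\le L_0s_\ell,\qquad \|\mathcal X_{b_\ell}\|,\|\mathcal X_t\|\le P.$$

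Since $t-b_\ell$ is uniform, we may also assume that $s_\ell'=\eta\sqrt{t-b_\ell}$ is at least $s_\ell/P$.

Define the deterministic sequence $q_0=R$, $q_{\ell+1}=\lfloor84(q_\ell+1)R/n\rfloor$. Given $t$ and the history up to time $b_\ell$, the difference $\mathcal X_t-\mathcal X_{b_\ell}$ is $s_\ell'$ times a standard Gaussian tensor. Apply Lemma 3 conditionally, with

$$L=L_\ell,\qquad q=q_\ell,\qquad \mathcal X^\circ=\mathcal X_{b_\ell},\qquad \mathcal Y^\circ=\mathcal Y_{b_\ell},$$

and discard its exceptional event. Its conclusion holds for all admissible points at once, so it applies to $\theta_t$ even though $\theta_t$ depends on the increment.

The point $\theta_t$ is trivially $(q_0,L_0)$-independent. Suppose it is $(q_\ell,L_\ell)$-independent. Then it is admissible at level $\ell$, and its gradient is at most $P^c\eta\le s_\ell^2$. Hence it is $(q_{\ell+1},L_{\ell+1})$-independent.

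By Assumption 2, $q_{\ell+1}\le0.84\,q_\ell R^{-\alpha}$ when $q_\ell\ge1$, and $q_{\ell+1}=0$ when $q_\ell=0$. Therefore $q_h=0$, and $\theta_t$ is $(0,L_h)$-independent.

**Curvature and convergence.** By Lemma 1, the event that $g_t>L_0\eta^2$ or $\|\xi_t\|>L_0$ has probability $O(1/P)$. Outside a further event of probability $O(1/P)$, its conditional probability given the history up to time $t$ is at most $1/4$. The decrease achieved by the $K$ sweeps is at most $g_t$. So Lemmas 4 and 5 apply to $(\theta_t,\mathcal X_t)$ with $L=L_h$. If $\theta_t$ has no terms, their conclusions are trivial.

This proves local minimality and (4). Since $\|\theta^*-\theta_t\|\le1/(2K)$, the factors of $\theta^*$ have $\sigma_{\min}\ge1/(2L_h)$. The total failure probability is $O(h/P)\le\delta$.

**Objective values.** The point $\theta_0$ is always a candidate, and the final phase does not increase $\Phi$. Hence

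$$\Phi(\theta^*;\mathcal X)\le\Phi(\theta_t;\mathcal X)\le\Phi(\theta_0;\mathcal X),$$

which gives the bounds on $F$ in both theorems.

Finally, let $\tau>0$ and pad $\theta^*$ with zero terms. Each added term is cubic in its columns. The gradient of $F+\tau_r\|\theta\|^2$ therefore remains zero, and its Hessian gains only a diagonal block $2\tau_r\mathbf I$. The padded point is a local minimizer with positive definite Hessian. ∎
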